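\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Ddim}{\mathrm{Ddim}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\LN}{L_{\mathrm{NML}}}

\title{The Real-Valued Dimensionality of a Model in Transition\\ and Its Optimal Estimation by Continuous Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the dimensionality of a statistical model is while it changes from one order to the next, and how early that change can be seen in data. We measure dimensionality by the growth of the parametric complexity, following the notion of descriptive dimensionality (Ddim). For every transition in an analytic class, singular or not, we prove that there are finitely many rational exponents $\omega_i$ such that Ddim at separation $n^{-\alpha}$ equals $d_0+\sum_i(1-2\omega_i\alpha)_+$. For a splitting component of a Gaussian mixture with unknown covariances, we obtain the exponents from the dimensions of moment varieties. This determines the log parametric complexity up to a bounded error, uniformly in the sample size and the separation. We then show that minimum description length (MDL) selection over the continuum of intermediate classes estimates the real-valued dimensionality at the optimal rate $1/\log n$. For a generic split, the estimate rises at separation $n^{-1/6}$, which is the detection boundary. Discrete MDL selection reacts only at $(\log n/n)^{1/6}$.
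\end{abstract}

\noindent\textbf{Keywords:} descriptive dimensionality, continuous model selection, change sign detection, minimum description length, singular models, Gaussian mixtures

\section{Introduction}

\subsection{Motivation}

Suppose that a batch of $n$ observations arrives at each time, and that one cluster in the data slowly splits in two. The number of parameters jumps as soon as the split begins. Yet a sample of size $n$ cannot resolve the new parameters until the two parts have moved some distance apart. The parameter count is therefore a poor description of the model during the transition.

Yamanishi and Hirai \cite{yh} proposed to describe this period by a real number, the \emph{descriptive dimensionality} (Ddim). They called its estimation \emph{continuous model selection}. In their experiments, the estimate rose before discrete model selection reported a change.

Their theory identifies Ddim with the parameter count for a regular class. For the transition, they mix classes of different orders at random. The limit defining Ddim for such a fusion is the largest dimension having positive probability, so it is again an integer. The real-valued index they use is a lower bound on this limit, namely an average of integer dimensions. Three questions remain.
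\begin{enumerate}
\item Does a model in transition have a non-integer dimensionality, in the sense of optimal codelength?
\item What is its value for a Gaussian mixture model (GMM)?
\item Can it be estimated, and does its rise provably precede the discrete change?
\end{enumerate}

We answer all three. The idea is to place a continuum of nested classes between two orders, indexed by a bound $s$ on the separation, and to evaluate their complexity uniformly in $n$ and $s$. The difficulty is that the Fisher information degenerates as $s\to0$, at different speeds in different directions. The usual Laplace approximation is then unavailable.

\subsection{Related Work}

Ddim was introduced in \cite{ddim} by analogy with the box counting dimension, and was applied to change sign detection in \cite{yh}. Mixture complexity \cite{kyoya,urano} is another continuous index of the number of clusters. It reflects overlap and weight bias, and is not defined as a growth rate of codelength.

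Rissanen's expansion of the parametric complexity \cite{ris} and its developments \cite{tb} concern a fixed class with nonsingular Fisher information. The recent treatment of non-smooth models in \cite{lau} also excludes singular ones. Haussler and Opper \cite{ho} related the leading term of the redundancy of a fixed class to its Hellinger dimension. Mourtada \cite{mourtada} characterized the minimax regret, up to constant factors, for arbitrary subsets of the Gaussian location model.

In singular learning theory \cite{watanabe}, the Bayesian codelength at a fixed distribution is governed by a rational learning coefficient. Drton and Plummer \cite{dp} emphasize that this coefficient is discontinuous in the distribution. It therefore does not describe a gradual transition. Our use of finitely generated ideals comes from this theory; see also \cite{lin}. The view that more directions of a model become relevant as data accumulate appears in \cite{mattingly}.

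For location mixtures, local entropy bounds were proved in \cite{gvh}, and a comparison of Hellinger distance with moments in \cite{doss}. The role of third and fourth order terms in testing the order of a normal mixture is known \cite{ks}. The effect of separation on parameter estimation is studied in \cite{hp,nguyen,sep}. The dimensions of Gaussian moment varieties were studied in \cite{ars}. To our knowledge, these works give neither the parametric complexity throughout a transition nor a guarantee for estimating the resulting dimensionality.

Our covering argument follows the method of Vitushkin and Ivanov presented in \cite{yc}. Our likelihood bounds follow the chaining method of \cite{ih}; see also \cite{ws}.

\subsection{Significance of This Paper}

(1) \emph{A general law for dimensionality in transition.}
For every subclass of an analytic class, the parametric complexity is within a constant factor of the Hellinger covering number at radius $n^{-1/2}$ (Theorem~\ref{th:box}). No identifiability is required. We deduce that every analytic transition has a convex, piecewise linear Ddim curve, determined by finitely many rational exponents (Theorem~\ref{th:spec}).

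(2) \emph{The Ddim curve of a GMM.}
We evaluate the log parametric complexity of a splitting GMM up to a bounded error (Theorem~\ref{th:gmm}). The formula concerns the observed variables and does not encode cluster labels. It is explicit for a change from $k$ to $k+1$ components in every data dimension.

(3) \emph{Optimality of continuous model selection.}
MDL can select from uncountably many classes without paying to encode the index of the class (Theorem~\ref{th:mdl}). For generic splits of a GMM, it tracks the dimensionality at the optimal rate and signals at the detection boundary. Discrete selection needs a separation larger by a factor of order $(\log n)^{1/6}$ (Theorem~\ref{th:sign}).

Sec.~2 develops the general theory and Sec.~3 treats GMMs. Sec.~4 studies selection and sign detection, and Sec.~5 concludes. All proofs of theorems are in the Appendix.

\section{Descriptive Dimensionality of Singular Classes}

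\subsection{NML and Parametric Complexity}

All densities are taken with respect to a $\sigma$-finite measure $\nu$. For ${\bm x}=(x_1,\dots,x_n)$, write $p^n({\bm x})=\prod_ip(x_i)$. The parametric complexity and the normalized maximum likelihood (NML) codelength of a nonempty class $\cA$ are
\[
C_n(\cA)=\int\sup_{p\in\cA}p^n\,d\nu^n,\qquad
\LN({\bm x};\cA)=-\log\sup_{p\in\cA}p^n({\bm x})+\log C_n(\cA).
\]
The quantity $\log C_n(\cA)$ is the minimax regret of coding with $\cA$ \cite{shtarkov}.

\begin{definition}
The \emph{dimensionality of $\cA$ at sample size $n\ge2$} is
\[
D_n(\cA)=\frac{2\log C_n(\cA)}{\log n}.
\]
We write $\Ddim(\cA)=\lim_nD_n(\cA)$ when the limit exists.
\end{definition}

The definition in \cite{yh} counts the points needed to approximate $C_n$. For regular classes it agrees with this one, by Theorem~1 of that paper. We use $C_n$ directly because it keeps its coding interpretation for arbitrary classes.

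Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Let $\cN(\cA,\epsilon)$ be the least number of balls of radius $\epsilon$, centered in $\cA$, that cover $\cA$. For subsets of Euclidean space we use the Euclidean distance.

The letter $c$ denotes positive constants that may change from line to line. They may depend on the ambient class, but not on $n$, on the subclass, or on the separation. We write $f\asymp g$ for $g/c\le f\le cg$, and $x_+=\max(x,0)$.

\subsection{Analytic Classes and Box Counting}

We use subanalytic sets \cite{vdd}. These include compact semialgebraic sets and their images under analytic maps. A function is subanalytic if its graph is.

\begin{definition}
A \emph{chart} is a family of positive densities $\{p_\theta:\theta\in\Theta\}$, with $\Theta$ compact and subanalytic, that has the following property. The functions $\theta\mapsto p_\theta(x)$ extend holomorphically, and measurably in $x$, to a common complex neighborhood $\Omega$ of $\Theta$, and
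\begin{equation}\label{env}
\int\frac{\overline p^{\,2}}{\underline p}\,d\nu<\infty,
\qquad\text{where}\quad
\overline p=\sup_{\theta\in\Omega}|p_\theta|,\quad
\underline p=\inf_{\theta\in\Theta}p_\theta .
\end{equation}
An \emph{analytic class} is a finite union of charts.
\end{definition}

The parametrization need not be injective, and the Fisher information may be singular everywhere. With compact subanalytic parameter sets, examples include Gaussian location mixtures, factor analysis with nonsingular covariance, and latent class models with positive cell probabilities. Another example is Gaussian regression by $\tanh$ networks with bounded inputs.

\begin{theorem}\label{th:box}
Let $\cP$ be an analytic class. Uniformly over all nonempty $\cA\subset\cP$ and all $n\ge1$,
\[
\log C_n(\cA)=\log\cN(\cA,n^{-1/2})+O(1).
\]
In particular, $\Ddim(\cA)$ equals the Hellinger box counting dimension of $\cA$ whenever either exists.
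\end{theorem}

The proof is in Appendix~A. Since the error is uniform, $\cA$ may vary with $n$.

\subsection{Ddim in the Transition Period}

\begin{definition}
Take an analytic class with a continuous subanalytic function $\sigma\ge0$ on the parameter set of each chart. We call $\sigma$ the \emph{separation}. If $\sigma$ vanishes somewhere, the nested classes
\[
\cP(s)=\{p_\theta:\sigma(\theta)\le s\},\qquad s\ge0,
\]
form an \emph{analytic transition}.
\end{definition}

The class $\cP(0)$ is the model before the change. For example, $\sigma$ may be the distance between two components or the size of an emerging singular value.

\begin{theorem}\label{th:spec}
For every analytic transition there are $s_0\in(0,1)$, integers $0\le d_0\le d_1$, and positive rational numbers $\omega_1\le\dots\le\omega_{d_1-d_0}$ such that
\begin{equation}\label{spec}
\log C_n(\cP(s))=\frac{d_0}2\log n+\sum_{i=1}^{d_1-d_0}\log\bigl(1+\sqrt n\,s^{\omega_i}\bigr)+O(\log\log n),
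\end{equation}
uniformly in $0\le s\le s_0$ and $n\ge3$. Thus $\Ddim(\cP(0))=d_0$, and $\Ddim(\cP(s))=d_1$ for fixed $0<s\le s_0$. For every $\alpha>0$,
\begin{equation}\label{curve}
\lim_{n\to\infty}D_n(\cP(n^{-\alpha}))=d_0+\sum_i(1-2\omega_i\alpha)_+ .
\end{equation}
\end{theorem}

The proof is in Appendix~B. We call (\ref{curve}) the \emph{Ddim curve}. It determines the exponents uniquely and takes every value between $d_0$ and $d_1$. The $i$th new degree of freedom starts to contribute at $s=n^{-1/(2\omega_i)}$. Its contribution then grows linearly in $\log s$.

The error in (\ref{spec}) cannot be reduced in general. For the normal distributions $N(\theta,I_2)$ with $\theta\in[0,1]^2$ and $\sigma=\theta_1\theta_2$, the proof gives $C_n(\cP(s))\asymp\sqrt n+ns\log(1/s)$.

\section{The Ddim Curve of Gaussian Mixtures}

Let $\varphi_{\mu,\Sigma}$ be a Gaussian density on $\R^m$. It has $b=m(m+3)/2$ parameters, so a GMM with $k$ components has
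\[
d(k)=k(b+1)-1
\]
parameters $\xi=(\pi_i,\mu_i,\Sigma_i)_{i\le k}$. Fix a compact semialgebraic set $\Xi_k$ of such parameters with nonempty interior. Assume that on $\Xi_k$ the weights are positive, the covariances are positive definite, and the $k$ components are distinct.

We let one component split into $r\ge2$ parts. A \emph{shape} is a list $z=(w_l,u_l,U_l)_{l\le r}$, where $w$ is a probability vector, $u_l\in\R^m$, and $U_l$ is a symmetric matrix, subject to
\begin{equation}\label{shape}
|u_l|\le1,\quad |U_l|\le1,\quad
\sum_lw_lu_l=0,\quad \sum_lw_l(U_l+u_lu_l^\top)=0 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm of the entries. Let $Z$ be the set of shapes. The \emph{split} of $\varphi_{\mu,\Sigma}$ with separation $s$ and shape $z$ is
\[
\sum_{l=1}^rw_l\,\varphi_{\mu+su_l,\;\Sigma+s^2U_l}.
\]
By (\ref{shape}), it has mean $\mu$ and covariance $\Sigma$. This is only a normalization: every mixture of $r$ nearby Gaussians is a split of the Gaussian with the same mean and covariance.

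Let $\cT_k(s)$ consist of the mixtures obtained from some $\xi\in\Xi_k$ by splitting any one component with separation $s$ and any shape. The set $Z$ is stable under $(u,U)\mapsto(\lambda u,\lambda^2U)$ for $0\le\lambda\le1$, so these classes are nested.

Let $b_j$ be the dimension of the set of moment vectors, up to order $j$, of $r$-component GMMs on $\R^m$. This is the dimension of the moment variety of \cite{ars}. We have $b_2=b$, and $b_j=d(r)$ for large $j$. Put
\[
a_j=b_j-b_{j-1}\qquad(j\ge3).
\]

\begin{theorem}\label{th:gmm}
There is $s_0>0$ such that $\cT_k(s)$, $0\le s\le s_0$, is an analytic transition and
\begin{equation}\label{gmm}
\log C_n(\cT_k(s))=\frac{d(k)}2\log n+\sum_{j\ge3}a_j\log\bigl(1+\sqrt n\,s^j\bigr)+O(1),
\end{equation}
uniformly in $0\le s\le s_0$ and $n\ge1$. In the following cases the nonzero coefficients are:
\begin{enumerate}
\item[(a)] $a_3=\dots=a_{3r-1}=1$, if $m=1$;
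\item[(b)] $a_3=b-1$ and $a_4=2$, if $m\ge2$ and $r=2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~C. For a change from $k$ to $k+1$ components, the Ddim curve is therefore
\begin{equation}\label{gmmcurve}
\begin{cases}
d(k)+(1-6\alpha)_++(1-8\alpha)_++(1-10\alpha)_+, & m=1,\\
d(k)+(b-1)(1-6\alpha)_++2(1-8\alpha)_+, & m\ge2.
\end{cases}
\end{equation}
The first synthetic experiment of \cite{yh} has $m=3$ and $k=2$. For these values the curve is $19+8(1-6\alpha)_++2(1-8\alpha)_+$.

\begin{remark}
Formula (\ref{gmm}) remains true if the weights $\pi$ range over the closed simplex and the components range freely over one compact semialgebraic set of nonsingular Gaussians with nonempty interior. The lower bound follows by passing to a subclass. For the upper bound, expand $p^n$ over the labels of the $k$ components and maximize each factor separately. This bounds $C_n$ by the multinomial complexity $O(n^{(k-1)/2})$ times $k$ factors, each bounded by (\ref{gmm}) with $k=1$.
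\end{remark}

\section{Model Change Sign Detection}

\subsection{Continuous Model Selection by MDL}

Let $\cF$ be a family of nonempty subclasses of an analytic class. Given ${\bm x}$, select any $\hat\cA\in\cF$ with
\begin{equation}\label{select}
\LN({\bm x};\hat\cA)\le\inf_{\cA\in\cF}\LN({\bm x};\cA)+1,
\end{equation}
and output the real number $\hat D=D_n(\hat\cA)$.

\begin{theorem}\label{th:mdl}
Let ${\bm x}$ be an independent sample from $p^*\in\cA\in\cF$. For every $t\ge1$, on an event of probability at least $1-ce^{-t/2}$, every choice in (\ref{select}) satisfies
\begin{equation}\label{oracle}
\log C_n(\hat\cA)+\frac n8\,h^2(p^*,\hat\cA)\le\log C_n(\cA)+t+1 .
\end{equation}
The constant $c$ does not depend on $\cF$, $\cA$ or $p^*$.
\end{theorem}

The proof is in Appendix~D. The analysis of MDL in \cite{yh} takes a union bound over a finite family. Here $\cF$ may be uncountable.

In an analytic transition, take $\cF=\{\cP(s):s\le s_0\}$ and $p_n^*\in\cP(n^{-\alpha})$. Suppose that the smaller classes are distinguishable from $p_n^*$, in the sense that $nh^2(p_n^*,\cP(n^{-\alpha'}))/\log n\to\infty$ for every $\alpha'>\alpha$. Then (\ref{oracle}) with $t=\sqrt{\log n}$ excludes those classes and gives $\hat D\le D_n(\cP(n^{-\alpha}))+o(1)$. Hence $\hat D$ converges in probability to the value (\ref{curve}).

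\subsection{Optimal Sign Detection for GMMs}

Take $r=2$, fix a largest order $K$, and let
\[
\cF=\{\cT_k(s):1\le k\le K,\ 0\le s\le s_0\}.
\]
Neither $k$ nor $s$ is known to the rule (\ref{select}). Define homogeneous polynomials $\psi_j(z)$ of degree $j$ in $v\in\R^m$ by
\begin{equation}\label{psi}
\sum_lw_l\exp\bigl(u_l^\top v+\tfrac12v^\top U_lv\bigr)=1+\sum_{j\ge3}\psi_j(z)(v).
\end{equation}
We identify each polynomial with its vector of coefficients. Fix $\gamma>0$ and call a shape \emph{skew} if $|\psi_3(z)|\ge\gamma$. A generic shape is skew for some $\gamma$. Constants below may depend on $\gamma$ and $K$.

\begin{theorem}\label{th:sign}
For sufficiently small $s_0$ the following hold. In (a)--(c), the data come from $p^*\in\cT_k(s)$, where either $s=0$ or $p^*$ has separation $s$ and a skew shape.
\begin{enumerate}
\item[(a)] \emph{Tracking.} For all $n\ge2$ and $t\ge1$,
\[
\mathrm{Prob}\Bigl[\,|\hat D-D_n(\cT_k(s))|>\frac{ct}{\log n}\Bigr]\le ce^{-t/2}.
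\]
No estimator has error $o_P(1/\log n)$ uniformly over these $p^*$, provided a skew shape exists.
\item[(b)] \emph{Early warning.} For each $\delta>0$ there are $\tau$ and $c_1$ such that the alarm
\[
\hat D>d(k)+\tau/\log n
\]
has probability at most $\delta$ if $s=0$, and at least $1-\delta$ if $s\ge c_1n^{-1/6}$.
\item[(c)] \emph{Discrete selection.} Restrict (\ref{select}) to the two classes $\cT_k(0)$ and $\cT_k(s_0)$, whose Ddims are $d(k)$ and $d(k+1)$. There are $c_2,c_3>0$ such that, with probability tending to one, it selects the first if $s\le c_2(\log n/n)^{1/6}$ and the second if $s\ge c_3(\log n/n)^{1/6}$.
\item[(d)] \emph{Impossibility.} Consider independent batches of size $n$ from any $p_i\in\cT_k(s_i)$, $i\le T$. Their joint law is within total variation distance $c(n\sum_is_i^6)^{1/2}$ of a stream whose batches all come from members of $\cT_k(0)$.
\item[(e)] \emph{Symmetric splits.} Let $p^*$ have separation $n^{-\alpha}$ and a fixed shape with $\psi_3=0\ne\psi_4$. Then $\hat D$ converges in probability to (\ref{gmmcurve}) if $0<\alpha<1/8$, and to $d(k)$ if $\alpha>1/8$.
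\end{enumerate}
\end{theorem}

The proof is in Appendix~E. All bounds are uniform in $\xi$, so the weights, means and covariances may drift arbitrarily in $\Xi_k$ between batches. By (b) and (d), no detector improves the order $n^{-1/6}$ when the transition spans a bounded number of batches. By (b) and (c), throughout the window
\[
n^{-1/6}\ll s\ll(\log n/n)^{1/6}
\]
the continuous estimate signals a change while discrete selection still reports the old model.

The integrals $C_n$ need not be computed. If $\log C_n$ is replaced by the explicit terms in (\ref{gmm}), all codelengths change by $O(1)$, and the same proof applies.

\section{Conclusion}

A model in an analytic transition has a real-valued dimensionality with a precise coding meaning. It is described by a finite list of rational exponents. For a splitting Gaussian component, these are the orders of the moments at which the new parameters first appear. Continuous MDL selection recovers this dimensionality and gives an earlier warning than discrete selection.

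Our estimator differs from the tempered posterior average of \cite{yh}, and we make no optimality claim for that average. The constants in our bounds are not explicit. We assumed independent observations and compact parameter sets, so autoregressive models are not covered. Pooling weak evidence over a very long transition is a further problem.

\appendix

\section{Proof of Theorem \ref{th:box}}

We first replace the parameters of a chart by finitely many expectations. Call a set $\Phi$ of real functions \emph{total} for a chart if $\int\phi^2\overline p\,d\nu<\infty$ for all $\phi\in\Phi$, and if the conditions $|f|\le\overline p$ and $\int\phi f\,d\nu=0$ for all $\phi\in\Phi$ force $f=0$ a.e. By (\ref{env}), $\overline p$ is integrable. Hence the bounded measurable functions form a total set.

\begin{lemma}\label{lem:embed}
If $\Phi$ is total, there are $\phi_1,\dots,\phi_N\in\Phi$ such that the analytic map $\eta(\theta)=(\int\phi_ip_\theta\,d\nu)_{i\le N}$ satisfies
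\begin{equation}\label{lip}
|p_\theta(x)-p_{\theta'}(x)|\le c\,\overline p(x)\,|\eta(\theta)-\eta(\theta')|
\end{equation}
for all $\theta,\theta'\in\Theta$ and all $x$ outside one null set. Consequently, for a positive $F\in L^2(\nu)$,
\begin{equation}\label{cons}
\begin{gathered}
|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\le F\,|\eta(\theta)-\eta(\theta')|,\qquad
h(p_\theta,p_{\theta'})\asymp|\eta(\theta)-\eta(\theta')|,\\
\int\frac{(p_\theta-p_{\theta'})^2}{p_{\theta'}}\,d\nu\le c\,h^2(p_\theta,p_{\theta'}).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\zeta\in\Theta\times\Theta$. The ring of holomorphic germs at $\zeta$ is Noetherian and local; let $\mathfrak m$ be its maximal ideal. Let $\mathfrak a$ be the ideal generated by the functions
\[
G_\phi(\theta,\theta')=\int\phi\,(p_\theta-p_{\theta'})\,d\nu,\qquad\phi\in\Phi .
\]
Finitely many of them generate $\mathfrak a$. Collect these in a vector $G$.

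By Krull's intersection theorem, $\mathfrak a=\bigcap_l(\mathfrak a+\mathfrak m^l)$. Thus $\mathfrak a$ is the common kernel of countably many linear functionals $\lambda$, each involving finitely many Taylor coefficients. The bounded holomorphic functions on $\Omega\times\Omega$ with germ in $\mathfrak a$ therefore form a Banach space $E$ under the supremum norm. This space is the union, over large integers $l$, of the closed convex symmetric sets
\[
\{f\in E:\ |f|\le l\,|G|\text{ on the ball of radius }1/l\text{ about }\zeta\}.
\]
By Baire's theorem, one of them contains a neighborhood of zero. So there is a fixed ball about $\zeta$ on which $|f|\le c\|f\|_\infty|G|$ for all $f\in E$.

Put $f_x(\theta,\theta')=p_\theta(x)-p_{\theta'}(x)$, so that $\|f_x\|_\infty\le2\overline p(x)$. For each $\lambda$, Cauchy's formula gives
\[
|\lambda(f_x)|\le c_\lambda\overline p(x),\qquad
\int\phi(x)\lambda(f_x)\,d\nu(x)=\lambda(G_\phi)=0 .
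\]
Totality, applied to real and imaginary parts, gives $\lambda(f_x)=0$ a.e. Hence $f_x\in E$ for almost every $x$. Covering $\Theta\times\Theta$ by finitely many of the balls proves (\ref{lip}).

Take $F=c\,\overline p/\sqrt{\underline p}$. The claims in (\ref{cons}) follow from (\ref{env}), (\ref{lip}), and the Cauchy--Schwarz bound $|G_\phi|\le2(\int\phi^2\overline p\,d\nu)^{1/2}h(p_\theta,p_{\theta'})$.
\end{proof}

We discard the null set and index the densities of a chart by $\eta$. A \emph{cell} is a nonempty part of the chart cut out by a cube of diameter $n^{-1/2}$ from a regular grid in $\R^N$. Cells have Hellinger diameter at most $c/\sqrt n$.

\begin{lemma}\label{lem:cell}
For each cell $B$ there are a density $q$ and a function $W({\bm x})$ such that
\[
\sup_{p\in B}h(p,q)\le c/\sqrt n,\qquad \sup_{p\in B}p^n\le Wq^n,\qquad \int W^2q^n\,d\nu^n\le c .
\]
\end{lemma}

\begin{proof}
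Let $\kappa=\|F\|_2^2$, and put
\[
R_\eta=(p_\eta+F^2/n)^{1/2},\qquad q_\eta=R_\eta^2/(1+\kappa/n).
\]
Then $q_\eta$ is a density, $p_\eta^n\le e^\kappa q_\eta^n$, and $h^2(p_\eta,q_\eta)\le\|p_\eta-q_\eta\|_1\le2\kappa/n$. Fix $\eta_0$ in the cell and set
\[
q=q_{\eta_0},\qquad \ell_\eta=q_\eta/q,\qquad g=F/(\sqrt nR_{\eta_0}).
\]
We have $g\le1$, $E_qg^2\le\kappa/n$, and $E_q\ell_\eta=1$.

For $\eta,\eta'$ in the cell, let $\rho=\sqrt n|\eta-\eta'|\le1$. By (\ref{cons}), $|R_\eta-R_{\eta'}|\le\rho F/\sqrt n$. Since $R_\eta\ge F/\sqrt n$, the ratio $R_\eta/R_{\eta_0}$ lies in $[1/2,2]$. Therefore
\[
|\ell_\eta-1|\le3g,\qquad|\log\ell_\eta-\log\ell_{\eta'}|\le4\rho g .
\]
The derivative of $\log\ell-\ell$ with respect to $\log\ell$ is $1-\ell$. Using $E_q\ell_\eta=E_q\ell_{\eta'}$, we obtain
\[
|E_q(\log\ell_\eta-\log\ell_{\eta'})|\le12\rho\,E_qg^2\le c\rho/n .
\]

Let $S_\eta=\sum_i\log\ell_\eta(x_i)$, and take norms under $q^n$. For each integer $j\ge2$ we have $nE_qg^j\le\kappa$, so Rosenthal's inequality gives $\|S_\eta-S_{\eta'}\|_j\le c_j\rho$. Also $E_q\ell_\eta^j\le1+c_j/n$, so $\|e^{S_\eta}\|_j\le c_j$. Cauchy--Schwarz now yields
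\[
\|e^{S_\eta}-e^{S_{\eta'}}\|_j\le c_j\rho .
\]

Take $j=N+2$ and chain along nets of the cell with mesh $2^{-l}/\sqrt n$. The $l$th net has at most $c2^{lN}$ points. The largest increment at that level thus has $L^j$ norm at most $c2^{l(N/j-1)}$. These bounds are summable, and $S_\eta$ is continuous in $\eta$. Hence $W=e^\kappa\sup_\eta e^{S_\eta}$ has bounded $L^j$ norm.
\end{proof}

We now prove the theorem. By (\ref{cons}), a Hellinger ball of radius $n^{-1/2}$ meets a bounded number of cells. Each cell has $C_n(B)\le c$ by Lemma~\ref{lem:cell}. Since $C_n$ is subadditive, $C_n(\cA)\le c\,\cN(\cA,n^{-1/2})$.

For the converse, choose the chart whose intersection with $\cA$ has the largest covering number. Let $S$ be a maximal subset of this intersection whose coordinates $\eta$ are $R/\sqrt n$-separated. By (\ref{cons}), for each $p\in S$,
\[
\sum_{p'\in S\setminus\{p\}}\int\sqrt{p^np'^n}\,d\nu^n
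\le\sum_{p'\in S\setminus\{p\}}e^{-nh^2(p,p')/2}
\le c\sum_{l\ge1}l^Ne^{-R^2l^2/c}.
\]
Fix $R$ so that the right side is at most $1$. Nonnegative numbers satisfy $\max_ix_i\ge\sum_ix_i-\sum_{i<j}\sqrt{x_ix_j}$. Integrating gives $C_n(\cA)\ge|S|/2$. By maximality and (\ref{cons}), $|S|\ge\cN(\cA,n^{-1/2})/c$. \hfill$\Box$

\section{Proof of Theorem \ref{th:spec}}

We use two published facts about the fibers of a compact subanalytic set under a coordinate projection.
\begin{enumerate}
\item[(F1)] The numbers of connected components of the fibers are uniformly bounded \cite{vdd}.
\item[(F2)] The Lebesgue measure of the fiber over $s$ is a polynomial in globally subanalytic functions of $s$ and their logarithms \cite{clr}. For real $s\downarrow0$, Puiseux expansion then shows that it either vanishes for all small $s$ or is asymptotic to $cs^\rho(\log(1/s))^l$, with $\rho$ rational and $l$ a nonnegative integer.
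\end{enumerate}
For $I\subset\{1,\dots,N\}$, let $|\pr_IY|$ be the $|I|$-dimensional measure of the projection of $Y\subset\R^N$ onto the coordinates in $I$. For nonempty $Y$, put $|\pr_\emptyset Y|=1$.

\begin{lemma}\label{lem:cover}
Let $Y_s\subset\R^N$ be the nonempty fibers of a compact subanalytic set. Uniformly in $s$ and $\epsilon>0$,
\[
\cN(Y_s,\epsilon)\asymp\sum_I|\pr_IY_s|\,\epsilon^{-|I|}.
\]
\end{lemma}

\begin{proof}
Projecting a cover gives the lower bound. For the upper bound, take a uniformly shifted grid of side $\epsilon$. Call the affine span of a face of a grid cube a flat, counting the cube itself as a face. The expected number of flats meeting $Y_s$ is exactly the sum in the lemma.

For each closed cube meeting $Y_s$, choose a face of least dimension that meets $Y_s$. The intersection lies in the relative interior of this face. It therefore contains a whole connected component of the intersection of $Y_s$ with the corresponding flat. Each such component arises from at most $2^N$ cubes. By (F1), each flat carries a bounded number of components. So the expected number of cubes meeting $Y_s$ is at most a constant times the sum.
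\end{proof}

Discard the charts on which $\sigma$ has no zero; they do not contribute for small $s$. For each remaining chart let $Y_s=\eta(\{\sigma\le s\})$. Let $V_i(s)$ be the maximum of $|\pr_IY_s|$ over these charts and over $|I|=i$. Theorem~\ref{th:box}, (\ref{cons}) and Lemma~\ref{lem:cover} give
\begin{equation}\label{variations}
C_n(\cP(s))\asymp\max_i\,n^{i/2}V_i(s).
\end{equation}

If $V_i(s)>0$ then $V_{i-1}(s)>0$. By compactness, $V_i(s)\downarrow V_i(0)$ as $s\downarrow0$. Let $d_0$ be the largest $i$ with $V_i(0)>0$, and $d_1$ the largest $i$ with $V_i(s)>0$ for all $s>0$. By (F2), on some interval $(0,s_0]$ we have $V_i=0$ for $i>d_1$, and
\[
V_i(s)\asymp s^{\rho_i}(\log(1/s))^{l_i}\qquad(i\le d_1).
\]
Here $\rho_i=l_i=0$ for $i\le d_0$. For $i>d_0$ we have $V_i(s)\to0$, so $\rho_i>0$.

Choose a large constant $\beta$. If $s<n^{-\beta}$, the terms of (\ref{variations}) with $i>d_0$ are bounded, with or without their logarithmic factors. If $s\ge n^{-\beta}$, deleting those factors changes the logarithm of (\ref{variations}) by $O(\log\log n)$. With $x=\frac12\log n$ and $y=\log(1/s)$, it follows that
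\[
\log C_n(\cP(s))=\max_{d_0\le i\le d_1}(ix-\rho_iy)+O(\log\log n).
\]
The maximum is unchanged if $i\mapsto\rho_i$ is replaced by its greatest convex minorant on $\{d_0,\dots,d_1\}$. The successive slopes $\omega_i$ of this minorant are positive, rational and nondecreasing. The maximum therefore equals $d_0x+\sum_i(x-\omega_iy)_+$. Since $0\le\log(1+e^u)-u_+\le\log2$, this proves (\ref{spec}) for $s>0$. The case $s=0$ is immediate from (\ref{variations}), and the remaining claims follow from (\ref{spec}). \hfill$\Box$

\section{Proof of Theorem \ref{th:gmm}}

\emph{Step 1: Analyticity.}
Cover $\Xi_k$ by finitely many closed balls of radius $s_0$ centered in $\Xi_k$. Fix one ball, with center $\xi^0$, and fix the component to be split. Use the parameter $\theta=(\xi,z,s)$, with separation function $\sigma=s$.

On the complex neighborhood $|\xi-\xi^0|<2s_0$, $\mathrm{dist}(z,Z)<1$, $|s|<2s_0$, every Gaussian in $p_\theta$ has parameters within $cs_0$ of the corresponding component of $\xi^0$. With $c$ independent of small $s_0$, this gives
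\[
\overline p(x)\le c\,p_{\xi^0}(x)e^{cs_0|x|^2},\qquad
\underline p(x)\ge c^{-1}p_{\xi^0}(x)e^{-cs_0|x|^2}.
\]
So (\ref{env}) holds for small $s_0$. We keep these charts when $s_0$ is decreased below. Since $\overline p$ has Gaussian tails, the polynomials are total.

\emph{Step 2: Coordinates.}
Give each component $i$ a shape $z_i$, with $u=U=0$ if it is not split, and put $y_{ij}=s^j\psi_j(z_i)$. By (\ref{psi}), the moment generating function of the mixture is
\begin{equation}\label{mgf}
\sum_{i=1}^k\pi_i\,e^{\mu_i^\top v+v^\top\Sigma_iv/2}\Bigl(1+\sum_{j\ge3}y_{ij}(v)\Bigr).
\end{equation}
Choose $J\ge4$ at least as large as the degrees of the polynomials supplied by Lemma~\ref{lem:embed}. By Hilbert's basis theorem, we may also assume that the coefficients of $\psi_j(z)-\psi_j(z')$ with $3\le j\le J$ generate the ideal of all these coefficients in $\R[z,z']$. Write $y=(y_{ij})_{i\le k,\,3\le j\le J}$.

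The moments up to order $J$ are polynomials in $(\xi,y)$. Hence, within a chart,
\begin{equation}\label{upper}
h(p,p')\le c\,(|\xi-\xi'|+|y-y'|).
\end{equation}
We claim that, for small $s_0$, all $p,p'\in\cT_k(s_0)$ satisfy
\begin{equation}\label{lower}
h(p,p')\ge\varrho/c,\qquad \varrho=\min\,(|\xi-\xi'|+|y-y'|),
\end{equation}
where the minimum is over relabelings of the $k$ components.

Let $\Gamma(\xi,y)$ be (\ref{mgf}) with the terms $j>J$ deleted. Let $\Gamma_L$ be its vector of Taylor coefficients in $v$ up to order $L$. Exponentials $e^{\mu^\top v+v^\top\Sigma v/2}$ with distinct $(\mu,\Sigma)$ are linearly independent over the polynomials, because along a generic ray one term of any nontrivial combination dominates. Thus $\Gamma(\xi,0)$ determines $\xi$ up to relabeling. Moreover, the derivative of $\Gamma$ at $(\xi,0)$ is
\[
\sum_ie^{\mu_i^\top v+v^\top\Sigma_iv/2}
\Bigl\{\dot\pi_i+\pi_i\Bigl(\dot\mu_i^\top v+\tfrac12v^\top\dot\Sigma_iv+\sum_{j=3}^J\dot y_{ij}(v)\Bigr)\Bigr\},
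\]
which is injective for the same reason.

For one sufficiently large $L$, both properties hold for $\Gamma_L$ on all of $\Xi_k$. The first follows from Hilbert's basis theorem. The second follows from compactness, since injectivity of the derivative is an open condition that persists as $L$ grows. Consequently
\begin{equation}\label{gamma}
|\Gamma_L(\xi,y)-\Gamma_L(\xi',y')|\ge\varrho/c
\end{equation}
for all sufficiently small $y,y'$. Indeed, take a sequence of pairs violating this with $c\to\infty$ and $y,y'\to0$. Along a subsequence and after relabeling, both members converge to the same point $(\xi,0)$. But $\Gamma_L$ is bi-Lipschitz near that point, a contradiction.

It remains to control the deleted terms. By rescaling shapes, represent both mixtures with separation $s_0$; this does not change the $y_{ij}$. For $J<j\le L$, the choice of $J$ and the boundedness of $Z$ give
\[
|y_{ij}-y'_{ij}|\le cs_0^j\sum_{l=3}^J|\psi_l(z_i)-\psi_l(z_i')|\le cs_0|y-y'| .
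\]
Also $|y_{ij}|\le cs_0$. Using the labeling that attains $\varrho$, we see that the deleted terms change the difference in (\ref{gamma}) by at most $cs_0\varrho$. For small $s_0$, the moments of $p$ and $p'$ up to order $L$ thus differ by at least $\varrho/c$. By Cauchy--Schwarz they differ by at most $c\,h(p,p')$. This proves (\ref{lower}).

\emph{Step 3: Counting.}
Let $Y_s=\{(s^j\psi_j(z))_{3\le j\le J}:z\in Z\}$. There are finitely many charts and relabelings, and $\Xi_k$ has nonempty interior. So (\ref{upper}), (\ref{lower}) and Lemma~\ref{lem:cover} give, for $\epsilon\le1$,
\begin{equation}\label{count}
\cN(\cT_k(s),\epsilon)\asymp\epsilon^{-d(k)}\cN(Y_s,\epsilon)
\asymp\epsilon^{-d(k)}\sum_I|\pr_IY_1|\prod_{i\in I}\frac{s^{j(i)}}{\epsilon},
\end{equation}
where $j(i)$ is the degree of the $i$th coordinate.

The equations in (\ref{shape}) are solved by the polynomial parametrization
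\[
u_l=u_l'-\sum_iw_iu_i',\qquad U_l=U_l'-\sum_iw_i(U_i'+u_iu_i^\top).
\]
Its image contains $Z$, and it maps a nonempty open set of parameters $(w,u',U')$ into $Z$. By the Jacobian criterion, $|\pr_IY_1|>0$ exactly when the coordinates in $I$ are algebraically independent as polynomials in these parameters.

The moments up to order $j$ of a split with $s=1$ are in polynomial bijection with $(\mu,\Sigma,\psi_3,\dots,\psi_j)$, and $(\mu,\Sigma)$ varies independently of the shape. Thus the coordinates of degree at most $j$ have transcendence degree $b_j-b_2$. An independent set $I$ has at most this many members of degree at most $j$. By extending transcendence bases successively, some independent set attains equality for all $j$.

The factors $s^j/\epsilon$ are nonincreasing in $j$. The largest product in (\ref{count}) over independent sets is therefore obtained from that set by keeping only the factors exceeding $1$. It equals $\prod_j\max(1,s^j/\epsilon)^{a_j}$. Here $a_j=0$ for $j>J$, because the choice of $J$ makes $\psi_3,\dots,\psi_J$ determine all later $\psi_j$. Taking $\epsilon=n^{-1/2}$ and applying Theorem~\ref{th:box} proves (\ref{gmm}).

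\emph{Step 4: The coefficients.}
For $m=1$, Am\'endola, Ranestad and Sturmfels \cite{ars} proved that $b_j=\min(j,3r-1)$. This gives (a).

Let $r=2$ and $m\ge2$. Write the difference of the two log moment generating functions as $\ell+Q$, with $\ell$ linear and $Q$ quadratic. Then $\psi_3$ and $\psi_4$ are the parts of degrees $3$ and $4$ of $\log(1-w+we^{\ell+Q})$:
\[
\psi_3=\ell\Bigl(\kappa_2Q+\frac{\kappa_3}6\ell^2\Bigr),\qquad
\psi_4=\frac{\kappa_2}2Q^2+\frac{\kappa_3}2\ell^2Q+\frac{\kappa_4}{24}\ell^4 .
\]
Here $\kappa_j$ are the Bernoulli cumulants, so $\kappa_2=w(1-w)$ and $\kappa_3=(1-2w)\kappa_2$.

The form $\psi_3$ ranges over the products of a linear and a quadratic form. By unique factorization, a nonzero cubic has finitely many such factorizations up to scale. Hence $a_3=m+m(m+1)/2-1=b-1$.

For generic parameters, $\psi_3$ is nonzero and is not a cube. Fix one factorization $\psi_3=\ell_0A$, so that $A$ is not proportional to $\ell_0^2$. If $\ell=\lambda\ell_0$, then $Q=(A/\lambda-\kappa_3\lambda^2\ell_0^2/6)/\kappa_2$. Substitution gives
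\[
\psi_4=\frac{A^2}{2w(1-w)\lambda^2}+\frac{(1-2w)\lambda}3A\ell_0^2+(\text{a multiple of }\ell_0^4).
\]
The forms $A^2$, $A\ell_0^2$ and $\ell_0^4$ are linearly independent, since $A/\ell_0^2$ is nonconstant. So $\psi_4$ determines $w(1-w)\lambda^2$ and $(1-2w)\lambda$. These determine
\[
\lambda^2=((1-2w)\lambda)^2+4w(1-w)\lambda^2,
\]
and then $w$, up to two choices. The map $(w,\ell,Q)\mapsto(\psi_3,\psi_4)$ thus has finite generic fibers. Its domain has dimension $b+1$, so $a_4=2$ and all later $a_j$ vanish. \hfill$\Box$

\section{Proof of Theorem \ref{th:mdl}}

Let $\cP$ be the ambient class. We show that, with probability at least $1-ce^{-t/2}$,
\begin{equation}\label{lr}
\log\frac{p^n({\bm x})}{p^{*n}({\bm x})}\le t-\frac n8h^2(p,p^*)\qquad\text{for all }p\in\cP .
\end{equation}
For a cell $B$, take $q$ and $W$ from Lemma~\ref{lem:cell}, and put $H_B=\sqrt n\,h(p^*,q)$. H\"older's inequality with exponents $2,4,4$ gives
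\[
E\sup_{p\in B}\Bigl(\frac{p^n}{p^{*n}}\Bigr)^{1/2}
\le\int(p^{*n}q^n)^{1/4}\,(p^{*n})^{1/4}\,(W^2q^n)^{1/4}\,d\nu^n
\le ce^{-H_B^2/4}.
\]
For $p\in B$ we have $nh^2(p,p^*)\le2H_B^2+c$. By (\ref{cons}), each chart has at most $cl^N$ cells with $H_B\le l$, for $l\ge1$. Summing over all cells,
\[
E\sup_{p\in\cP}\Bigl\{\Bigl(\frac{p^n}{p^{*n}}\Bigr)^{1/2}e^{nh^2(p,p^*)/16}\Bigr\}
\le c\sum_Be^{-H_B^2/8}\le c .
\]
Markov's inequality gives (\ref{lr}). On that event,
\[
\LN({\bm x};\hat\cA)\ge-\log p^{*n}({\bm x})-t+\frac n8h^2(p^*,\hat\cA)+\log C_n(\hat\cA).
\]
Since $p^*\in\cA$, (\ref{select}) gives $\LN({\bm x};\hat\cA)\le-\log p^{*n}({\bm x})+\log C_n(\cA)+1$. The two bounds imply (\ref{oracle}). \hfill$\Box$

\section{Proof of Theorem \ref{th:sign}}

The union of the classes $\cT_k(s_0)$, $k\le K$, is analytic. For $p\in\cT_k(s)$, let $p^\circ\in\cT_k(0)$ be the unsplit mixture with the same $\xi$. It lies in the same chart. By (\ref{upper}) and (\ref{cons}),
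\begin{equation}\label{near}
h(p,p^\circ)\le cs^3,\qquad \int\frac{(p^n)^2}{p^{\circ n}}\,d\nu^n\le e^{cns^6}.
\end{equation}
The classes $\cT_k(0)$ are compact and pairwise disjoint. We may therefore decrease $s_0$ so that the classes $\cT_k(s_0)$ are at positive distance from one another.

\emph{(a)} Work on the event of Theorem~\ref{th:mdl}. Write $\hat\cA=\cT_{\hat k}(\hat s)$ and
\[
\Delta=\log C_n(\cT_k(s))-\log C_n(\hat\cA),\qquad H=\sqrt n\,h(p^*,\hat\cA).
\]
Inequality (\ref{oracle}) reads
\begin{equation}\label{delta}
H^2/8\le\Delta+t+1 .
\end{equation}
We claim that $\Delta\le c(1+H)$. Choose $\beta\in(0,1)$ with $\beta^3\max_Z|\psi_3|\le\gamma/2$, and apply (\ref{gmm}) in four cases.
\begin{itemize}
\item If $\hat k>k$, then $\Delta\le c$, because $d(k)+\sum_ja_j=d(k+1)$.
\item If $\hat k<k$, then $\Delta\le c\log n$ and $H\ge\sqrt n/c$.
\item If $\hat k=k$ and $\hat s\ge\beta s$, then $\Delta\le c+\sum_jja_j\log(1/\beta)$.
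\item If $\hat k=k$ and $\hat s<\beta s$, then $\Delta\le c(1+\sqrt ns^3)$. One component of $p^*$ has $|y_{i3}|\ge\gamma s^3$, whereas all components of members of $\hat\cA$ have $|y_{i3}|\le\gamma s^3/2$. So (\ref{lower}) gives $H\ge\sqrt ns^3/c$.
\end{itemize}
The claim holds in each case. Together with (\ref{delta}) it gives $H\le c\sqrt t$, and then $|\Delta|\le ct$. This is the stated bound.

For optimality, fix $\xi$ and a skew shape, and let $p_n$ have separation $s_n=Rn^{-1/6}$. For a large constant $R$ and all large $n$, (\ref{gmm}) gives
\[
D_n(\cT_k(s_n))-D_n(\cT_k(0))\ge1/\log n .
\]
By (\ref{near}) and Cauchy--Schwarz, events of vanishing probability under $p^{\circ n}$ also have vanishing probability under $p_n^n$. An estimator within $o_P(1/\log n)$ of $D_n(\cT_k(0))$ under $p^\circ$ therefore remains so under $p_n$, where it misses its target.

\emph{(b)} Choose $t$ so that the probability in (a) is at most $\delta$. Outside that event, (\ref{gmm}) shows that $(\hat D-d(k))\log n$ is at most $ct$ when $s=0$. In general it is at least $2\log(1+\sqrt ns^3)-ct$. Take $\tau=ct$, and then take $c_1$ large.

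\emph{(c)} Put $t=\frac14\log n$. By (\ref{near}) and Markov's inequality, with probability tending to one,
\[
\log\bigl(p^{*n}/(p^{*\circ})^n\bigr)\le cns^6+t .
\]
Combining this with (\ref{lr}) and (\ref{gmm}) gives
\[
\LN({\bm x};\cT_k(s_0))-\LN({\bm x};\cT_k(0))\ge\frac{b+1}2\log n-cns^6-2t-c .
\]
The right side tends to infinity if $s\le c_2(\log n/n)^{1/6}$ with $c_2$ small. Conversely, if $\cT_k(0)$ is selected, then (\ref{oracle}) with $\cA=\cT_k(s_0)$ and (\ref{lower}) imply $ns^6\le c\log n$. This is impossible if $s\ge c_3(\log n/n)^{1/6}$ with $c_3$ large.

\emph{(d)} Replace each $p_i$ by $p_i^\circ$. Squared Hellinger distance is subadditive over products, and total variation is at most $h$. The claim follows from (\ref{near}).

\emph{(e)} If $\alpha>1/8$, then (\ref{upper}) gives $h(p^*,p^{*\circ})\le cs^4=o(n^{-1/2})$. The two sample laws are then asymptotically equal in total variation, and (a) with $s=0$ applies.

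If $\alpha<1/8$, repeat the four cases in (a) with $t=\sqrt{\log n}$, choosing $\beta$ by means of $\psi_4$ in place of $\psi_3$. The fourth case now gives $H^2\ge n^{1-8\alpha}/c$ and $\Delta\le c\log n$, which contradicts (\ref{delta}) for large $n$. The other cases give $|\Delta|\le ct=o(\log n)$ as before. Formula (\ref{gmm}) completes the proof. \hfill$\Box$

\end{document}
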